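# A Test Set from the Training Set: Random Matrix Evaluation of Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Random matrix theory gives the generalization error of a linear network trained by gradient descent on a Gaussian mixture. We show that it also gives the generalization error of any trained network with a fully connected first layer. The data have unknown means and an unknown, anisotropic covariance, and their dimension is proportional to their number. We assume that the mean has a generic direction and that the spectrum is regular. From the training set alone, we construct a law that can be sampled in polynomial time. Under this law, every rotation-equivariant learner has asymptotically the same error as on unseen data. There is no condition on width, depth, activation, loss, batch size or training time, and no retraining. The law is not Gaussian: it corrects nonlinear covariance shrinkage by a term that nonlinear classifiers can detect. As a consequence, early stopping can be tuned optimally without validation data.

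## 1. Introduction

When the dimension $p$ of the data is comparable to their number $n$, training and test errors separate, and one must decide when to stop training. Liao & Couillet (2018) computed both errors along the gradient flow of a linear least-squares classifier, for two Gaussian classes with means $\pm\mu$ and identity covariance. They left open deeper networks, other losses, mini-batches and general covariances.

One of their formulas points to a way of treating these questions together. The mean output on training data is $1+p/(n\|\mu\|^2)$ times the mean output on test data, and this factor does not depend on time. This suggests that the passage from training to test performance is a property of the data, whatever the optimizer does. We prove that it is, for arbitrary nonlinear classifiers and without solving the dynamics.

The only property of the algorithm that we use is equivariance under rotations of the inputs. This property has mostly served to prove lower bounds (Ng, 2004; Li et al., 2021; Warmuth et al., 2024).

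Earlier estimators of the test error in this regime are tied to an algorithm. Bellec & Tan (2024) and Han & Xu (2024) correct the training outputs of gradient iterations by terms computed along the trajectory. Han & Imaizumi (2025) reach smooth networks of bounded width over a limited number of steps. Patil et al. (2024) justify leave-one-out validation for least-squares gradient descent, and Lovig (2026) modifies the optimizer so that its training error tracks its test error. These arguments need regularity of the training map. Without it, even a small hold-out set evaluates a different network from the one trained on all the data. Our estimator only calls the trained network as a black box.

On the random matrix side, we start from the shrinkage functions of Ledoit & Péché (2011), which Ledoit & Wolf (2020) estimate with squared Frobenius error $o(p)$. An arbitrary classifier can detect a Frobenius error of order one. Our main technical result is that the optimal equivariant estimate of the inverse covariance is a deterministic function of the sample covariance, up to a Frobenius error that tends to zero *without normalization*.

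*Notations*: $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean or operator norm and the Frobenius norm, and $x^+=\max(x,0)$. Constants in $\lesssim$ and $\asymp$ depend only on those in the assumptions. We write $a\prec b$, or $a=O_\prec(b)$, if $\mathbb P(|a|>n^\varepsilon b)\le n^{-L}$ for all fixed $\varepsilon,L>0$ and large $n$.

Section 2 sets up the problem and Section 3 collects the random matrix tools. Section 4 states the results, Section 5 discusses their consequences, and Section 6 concludes. The proofs are in the Supplementary Material.

## 2. Problem Statement

Fix labels $y\in\{\pm1\}^n$. The columns of $X=[x_1,\dots,x_n]$ are independent, with
$$x_i\sim\mathcal N(y_i\mu,\,C).$$
Both $\mu$ and $C$ are unknown. Put $N=n+2$, $c=p/N$ and $P=C^{-1}$. We normalize by $N$ because the proof adds two test points to the sample.

**Assumption 1 (Growth Rate).** For a known $\tau>0$, the ratio $c$, the norm $r=\|\mu\|$ and the eigenvalues of $C$ lie in $[\tau,1/\tau]$, and $|c-1|\ge\tau$.

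**Assumption 2 (Generic Mean).** The direction of $\mu$ is uniform on the sphere.

This is a random-effects hypothesis as in Dobriban & Wager (2018). It is no restriction when $C=I$.

A *learner* is a measurable function $f(x;X,\omega)\in[0,1]$, where $\omega$ is independent internal randomness. Its generalization error is
$$R(f)=\mathbb E_\xi\, f(\mu+\xi;X,\omega),\qquad \xi\sim\mathcal N(0,C).$$
If $h$ is a trained network, then $f(x)=\frac12 1_{h(x)\le0}+\frac12 1_{h(-x)\ge0}$ gives its misclassification rate. Other bounded losses and class proportions are handled in the same way.

The learner is *equivariant* if, for each orthogonal $O$, there is a measure-preserving map $\omega\mapsto\omega_O$ such that
$$f(Ox;OX,\omega_O)=f(x;X,\omega).$$
Consider a network that reads its input through $W_1x$, with i.i.d. centered Gaussian initial entries in $W_1$. Replacing $X$ by $OX$ and $W_1(0)$ by $W_1(0)O^{\mathsf T}$ replaces every later $W_1(t)$ by $W_1(t)O^{\mathsf T}$, and changes no hidden activation. Such a network is therefore equivariant when trained by full-batch or stochastic gradient descent, with or without momentum and weight decay. Inner-product kernel machines and nearest neighbors are equivariant too.

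Our aim is to compute $R(f)$ from $X$ and evaluations of $f$.

## 3. Preliminaries

### 3.1 Resolvent and local laws

Let $Z=[\xi_1,\dots,\xi_N]$ have i.i.d. $\mathcal N(0,C)$ columns. Put $W=ZZ^{\mathsf T}/N$ and $Q(z)=(W-z)^{-1}$. The deterministic equivalent of $Q$ is $\bar Q=-z^{-1}(I+mC)^{-1}$, where $m=m(z)$ is the Stieltjes transform solving
$$z=F(m):=-\frac1m+\frac1N\operatorname{tr}C(I+mC)^{-1}.$$
Let $\rho=\Im m/\pi$ on $(0,\infty)$, and let $\mathcal S$ be its support.

**Assumption 3 (Regular Spectrum).** The endpoints $a$ of the intervals of $\mathcal S$ are at least $\tau$ and are $\tau$-separated. They satisfy $|m(a)+1/\sigma|\ge\tau$ for every eigenvalue $\sigma$ of $C$. For each $\varepsilon>0$, the density $\rho$ is bounded below, uniformly in $n$, at points of $\mathcal S$ at distance at least $\varepsilon$ from the endpoints.

This is the regularity condition of Knowles & Yin (2017). It holds, for instance, if the spectrum of $C$ lies in an interval and converges to a density bounded above and below on that interval. The condition number can be any constant.

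We use the following results of Knowles & Yin. Write $z=\lambda+is$, and let $\kappa$ be the distance from $\lambda$ to the endpoints. On $\mathcal S$ one has $\rho\asymp\sqrt\kappa$. Near $\mathcal S$ one has $|m|\asymp1$ and $\|\bar Q\|\lesssim1$, and for $s\ge N^{-0.9}$ and deterministic unit vectors $a,b$,
$$\operatorname{tr}(Q-\bar Q)\prec s^{-1},\qquad a^*(Q-\bar Q)b\prec(Ns)^{-1/2}.\tag{1}$$
We also use *rigidity*. Every nonzero eigenvalue of $W$ lies within $O_\prec(N^{-2/3})$ of $\mathcal S$, and every interval $J\subset(0,\infty)$ contains $N\int_J\rho+O_\prec(1)$ of them.

### 3.2 Shrinkage functions

For $\lambda\in\mathcal S$, the functions of Ledoit & Péché (2011) are
$$\gamma(\lambda)=\frac{c-1}\lambda-2\Re m(\lambda),\qquad d(\lambda)=\frac1{\lambda|m(\lambda)|^2}.$$
If $c>1$, we also set $d(0)=1/((c-1)m(0))$. The equation for $m$ gives
$$\operatorname{tr}\bar Q=N\Big(m+\frac{1-c}z\Big),\qquad \operatorname{tr}P\bar Q=-\frac{\operatorname{tr}P}z+N\Big(\frac{(c-1)m}z-m^2\Big),$$
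$$\operatorname{tr}C\bar Q=-N\Big(1+\frac1{zm}\Big)=\int\frac{d(\lambda)}{\lambda-z}\,\big[N\rho(\lambda)\,{\rm d}\lambda+(p-N)^+\delta_0\big].\tag{2}$$
Hence $\Im\operatorname{tr}P\bar Q=\gamma\,\Im\operatorname{tr}\bar Q$ and $\Im\operatorname{tr}C\bar Q=d\,\Im\operatorname{tr}\bar Q$ on $\mathcal S$. Each value of $d$ is a weighted average of eigenvalues of $C$, so it lies in $[\tau,1/\tau]$.

Lemma 1 below extends $\gamma$ and $d$ holomorphically to a neighborhood of $\mathcal S$. We extend them further to bounded Lipschitz functions on $[0,\infty)$, keeping $d$ bounded below. We often use the inequality $\|g(A)-g(B)\|_F\le\mathrm{Lip}(g)\|A-B\|_F$ for symmetric matrices.

## 4. Generalization Performance of Equivariant Learners

### 4.1 Synthetic test data

Define
$$\bar x=\frac1nXy,\qquad S(\nu)=\frac1N(X-\nu y^{\mathsf T})(X-\nu y^{\mathsf T})^{\mathsf T},\qquad S=S(\bar x).$$
Let $\xi_1,\dots,\xi_{n-1}$ be the images under $X$ of a fixed orthonormal basis of $y^\perp$. They are i.i.d. $\mathcal N(0,C)$, and $S=N^{-1}\sum_{j<n}\xi_j\xi_j^{\mathsf T}$. The construction has three steps and one integer parameter $K$.

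**Shrinkage.** For a positive semidefinite matrix $A$, put $m_A(z)=N^{-1}[\operatorname{tr}(A-z)^{-1}+(p-N)/z]$ and $\eta_0=N^{-4/9}$. Let $\hat d(A)$ have the eigenvectors of $A$, with eigenvalues transformed by
$$\lambda\mapsto\frac1{\lambda\,|2m_A(\lambda+i\eta_0)-m_A(\lambda+2i\eta_0)|^2}\quad(\lambda>0),\qquad 0\mapsto\frac N{(c-1)\operatorname{tr}A^\dagger},$$
and then clipped to $[\tau,1/\tau]$. Here $A^\dagger$ is the pseudoinverse.

**Mean.** With $\hat\alpha=(n\|\bar x\|^2-\operatorname{tr}S)^+/p$, draw
$$\nu\sim\mathcal N\Big(\hat\alpha\big(\hat\alpha+\hat d(S)\big)^{-1}\bar x,\ \frac{\hat\alpha}n\,\hat d(S)\big(\hat\alpha+\hat d(S)\big)^{-1}\Big).\tag{3}$$

**Band energies.** Split the ordered nonzero eigenvalues of $S$ into $K$ consecutive groups whose sizes differ by at most one. If $c>1$, the kernel forms one more group. Let $E_b$ be the corresponding projectors and $p_b$ their ranks.

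Put $\ell=\lceil\log n\rceil$ and $S^-=N^{-1}\sum_{\ell<j<n}\xi_j\xi_j^{\mathsf T}$, and define $E_b^-$ from $S^-$ in the same way. Let $\hat\Sigma$ be the sample covariance of the $\ell$ vectors
$$N^{-1/2}\big(\|E_b^-\hat d(S^-)^{-1/2}\xi_j\|^2\big)_b,\qquad j\le\ell.$$
Draw $\zeta\sim\mathcal N(0,\hat\Sigma)$. Then draw $u\in\mathbb R^p$ whose components $E_bu$ have independent uniform directions and squared lengths $(p_b+\sqrt N\zeta_b)^+$.

The synthetic datum and the estimator are
$$x^*=\nu+\hat d\big(S(\nu)\big)^{1/2}u,\qquad \hat R_K(f)=\mathbb E_{\nu,u}\,f(x^*;X,\omega).$$

**Theorem 1 (Generalization Performance).** *Let Assumptions 1–3 hold. For every $K$,*
$$\limsup_{n\to\infty}\ \sup_f\ \mathbb E\,\big|R(f)-\hat R_K(f)\big|\lesssim K^{-1/4},$$
*where the supremum is over all equivariant learners. The bound is uniform in the admissible $C$, $r$ and $y$. Consequently, if $K=K_n\to\infty$ slowly enough, then $\hat R=\hat R_{K_n}$ satisfies*
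$$\sup_f\ \mathbb E\,|R(f)-\hat R(f)|\to0.$$

The target $R(f)$ is the error of the network actually obtained, on the training set actually drawn. The learner may be discontinuous and computationally unbounded. It may also know our construction, the norm $r$ and the spectrum of $C$.

### 4.2 The law of an unseen datum

By equivariance, we may rotate $C$ by a Haar matrix. The gradient of the conditional log-density of a new noise vector $\xi$ is then $-\mathbb E[P\mid Z]\,\xi$, where the sample $Z$ includes $\xi$. Since $\|\xi\|\asymp\sqrt p$, identifying this gradient up to $o(1)$ requires the posterior mean of $P$ up to $o(1)$ in Frobenius norm. This posterior mean is the optimal equivariant estimator in the sense of Stein (1986); see Yekutieli et al. (2026) for a recent Bayesian treatment.

**Theorem 2 (Optimal Shrinkage at Frobenius Precision).** *Let Assumptions 1 and 3 hold. Let $(\lambda_i,u_i)_{i\le q}$ be the eigenpairs of $W$ with $\lambda_i>0$, and put $g_i=\mathbb E[u_i^{\mathsf T}Pu_i\mid\lambda_1,\dots,\lambda_q]$. Then*
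$$\mathbb E\sum_{i=1}^q\big(g_i-\gamma(\lambda_i)\big)^2\lesssim N^{-1/50}.$$

Thus $g_i$ is determined to precision $o(N^{-1/2})$ on average. The proof combines an exact monotonicity of the $g_i$ with a cancellation in mesoscopic eigenvector statistics.

From Theorem 2 we deduce that a *pair* of whitened test noises is nearly invariant under joint rotations inside the bands $E_b$. Working with a pair is what controls the realized error and not only its posterior mean. The error then depends only on the band energies, which obey a central limit theorem.

## 5. Discussions

### 5.1 Early stopping without validation data

Let $(f_t)_{t\in\mathcal T}$ be a finite family of learners, equivariant under the same maps $\omega\mapsto\omega_O$. The index may range over stopping times, architectures, batch sizes and initialization variances. Let $\hat t$ be the first minimizer of $\hat R(f_t)$.

**Remark 1 (Optimal Stopping).** Whatever the size of $\mathcal T$,
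$$\mathbb E R(f_{\hat t})\le\inf_{t^*}\mathbb E R(f_{t^*})+o(1).$$
The infimum is over all rotation-invariant rules $t^*(X,\omega)$, including those that use $r$ and the spectrum of $C$. Indeed, $f_{\hat t}$ and $f_{t^*}$ are themselves equivariant learners, and $\hat R(f_{\hat t})\le\hat R(f_{t^*})$. Applying Theorem 1 to both proves the claim, with no union bound.

### 5.2 Special case $C=I$

Here $d\equiv1$, and the mean in (3) is asymptotically $r^2\bar x/(r^2+c)$. For a linear classifier $w$, the mean signed training output is $w^{\mathsf T}\bar x$. So (3) reproduces the factor $(r^2+c)/r^2$ found by Liao & Couillet. It does not depend on time because it comes from the posterior of $\mu$.

### 5.3 Why a Gaussian surrogate fails

**Remark 2 (Necessity of the Band Correction).** Suppose that the eigenvalues $\sigma_a$ of $C$ have empirical variance bounded below, and take $f(x)=1\{|\,\|x\|^2-\operatorname{tr}S\,|\le\sqrt N\}$.

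On real test data, $(\|x\|^2-\operatorname{tr}S)/\sqrt N$ is asymptotically centered normal with variance $2\operatorname{tr}C^2/N$. If $u$ were standard Gaussian, the synthetic variance would be $2\operatorname{tr}D^2/N$, with $D=d(S)$. By (2), $\operatorname{tr}C^2-\operatorname{tr}D^2=\|C-D\|_F^2+o_P(N)$. This is of order $N$, because
$$4\|S\|^2\|C-D\|_F^2\ge\|CS-SC\|_F^2=N^{-1}\sum_{a,b}(\sigma_a-\sigma_b)^2\sigma_a\sigma_b+o_P(N).$$
So the Gaussian surrogate built from optimal shrinkage gives the wrong error for this learner.

### 5.4 Sample amplification up to rotation

Take for $f$ the indicator of an event about the Gram matrix of $[X,x]$. Theorem 1 then says that the Gram matrices of $[X,x^*]$ and $[X,\mu+\xi]$ are $o(1)$ apart in total variation. By contrast, enlarging a Gaussian sample with unknown covariance by one point, with vanishing error, requires $n/p\to\infty$ (Axelrod et al., 2024). Under our assumptions, that obstruction disappears once the data are considered up to rotation, even for $p>n$.

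## 6. Conclusion

On a Gaussian mixture with unknown covariance, the sample mean and covariance determine how every equivariant learner generalizes. This extends the relation between training and test performance from linear gradient flow to arbitrary networks, losses and training times.

The result evaluates a trained network; it does not predict which network training will produce. It does not cover convolutional input layers or coordinate-wise adaptive optimizers, which are not equivariant. We give no rate of convergence in Theorem 1. Means aligned with the eigenvectors of $C$, spiked spectra and unequal class covariances remain open.

---

# Supplementary Material

## A. Proofs

We replace $C$ by $OCO^{\mathsf T}$ with $O$ Haar distributed. This does not change the law of any rotation-invariant statistic, so such statistics may still be estimated with $C$ fixed. In moment bounds we omit exceptional events of probability $O(N^{-L})$ with $L$ arbitrary, since the variables involved have polynomially bounded moments.

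### A.1 Holomorphic extensions

**Lemma 1.** *The functions $\gamma$ and $1/d$ extend holomorphically, with uniform bounds, to a neighborhood of $\mathcal S$ of fixed width. There, with $\tilde m=(c-1)/z-\gamma-m$ and $z=\lambda+is$, $s>0$,*
$$1/d=zm\tilde m,\qquad|\tilde m-m|+\Im m\lesssim(\kappa+s)^{1/2},\qquad|m'|\lesssim(\kappa+s)^{-1/2},\qquad|m''|\lesssim(\kappa+s)^{-3/2}.$$

*Proof.* At an endpoint $a$, the function $F$ is holomorphic on a fixed disc around $m(a)$, with $F'=0$ and $|F''|\asymp1$ at the center (Knowles & Yin, 2017, Appendix A). The two nearby solutions of $F(m)=z$ are therefore $h(\pm\sqrt{z-a})$, with $h$ holomorphic. On $\mathcal S$ they equal $m$ and $\bar m$, and their sum and product are holomorphic in $z$.

Elsewhere on $\mathcal S$, put $\phi_j=\sigma_jm/(1+\sigma_jm)$. The relation $\Im F(m)=0$ gives $N^{-1}\sum_j|\phi_j|^2=1$. Hence
$$\Re\big(m^2F'(m)\big)=\frac2N\sum_j(\Im\phi_j)^2\gtrsim(\Im m)^2,$$
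and the inverse function theorem continues both $m$ and $\bar m$. The bounds follow from these two local descriptions. ∎

### A.2 Proof of Theorem 2

Write $P_{ij}=u_i^{\mathsf T}Pu_j$ and $e_i=g_i-\gamma(\lambda_i)$. Let $\langle\cdot\rangle$ denote conditional expectation given the eigenvalues.

**Step 1: two exact identities.** Given $Z$, the law of $P$ is the Haar measure on its orbit, weighted by $\exp(-N\operatorname{tr}(PW)/2)$. This law is invariant under the reflections $u_i\mapsto-u_i$, so $\mathbb E[P\mid Z]u_i=g_iu_i$.

The generator $\partial$ of rotations in the plane $(u_i,u_j)$ satisfies $\partial P_{ii}=2P_{ij}=-\partial P_{jj}$ and $\partial P_{ij}=P_{jj}-P_{ii}$. Invariance of Haar measure gives $\langle\partial H\rangle=N(\lambda_i-\lambda_j)\langle HP_{ij}\rangle$ for smooth $H$. Taking $H=P_{ij}$ and then $H=P_{ij}(P_{jj}-P_{ii})$, we obtain
$$g_j-g_i=N(\lambda_i-\lambda_j)\langle P_{ij}^2\rangle,\qquad\big|\langle(P_{ii}-P_{jj})^2\rangle-4\langle P_{ij}^2\rangle\big|\le\|P\|\,|g_i-g_j|.\tag{4}$$
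In particular, $g_i$ decreases as $\lambda_i$ increases.

**Step 2: local averages.** Let $N^{-0.51}\le\eta\le N^{-0.45}$. Let $\varphi$ be smooth, supported on an interval of length $O(\eta)$ that meets $\mathcal S$, with $|\varphi^{(j)}|\lesssim\eta^{-j}$ for $j\le11$. Put $B=P-\gamma(z)I$ and
$$G_\varphi=\sum_i\varphi(\lambda_i)\big(P_{ii}-\gamma(\lambda_i)\big),\qquad\Theta(z)=\frac{s^2}N\,\mathbb E\sum_{j\le q}\frac{\|QBu_j\|}{|\lambda_j-z|^2}.$$
We claim that
$$\mathbb EG_\varphi^2\lesssim N^{-1/4}+\sup\big\{\Theta(\lambda+is):\lambda\in\operatorname{supp}\varphi,\ N^{-0.7}\le s\le\eta\big\}.\tag{5}$$
The argument uses integration by parts as in the study of mesoscopic statistics (He & Knowles, 2017).

Fix $C$ and such a point $z$. Put $G=\operatorname{tr}B(Q-\bar Q)$, $L=\operatorname{tr}(Q-\bar Q)$ and $m_N=m+L/N$. For a deterministic matrix $A$ commuting with $C$, define
$$\mathcal D_A=\operatorname{tr}(WQA)+zm_N\operatorname{tr}(CQA)+N^{-1}\operatorname{tr}(CQWQA).$$
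Gaussian integration by parts in $\operatorname{tr}(WQA)$, together with $N^{-1}\operatorname{tr}WQ=1+zm_N$, gives
$$\mathbb E\mathcal D_A=0,\qquad\mathbb E[\mathcal D_A\bar G]=-\frac2N\,\mathbb E\operatorname{tr}(ACQ^*B^*Q^*WQ).\tag{6}$$

Write $\mathrm{err}$ for any term that is $O_\prec(N^{-0.15}/s)$. If $A$ is bounded, the last term of $\mathcal D_A$ has this size. To see this, use $QWQ=Q+zQ'$, the bound $\|\bar Q'\|\lesssim s^{-1/2}$, and Cauchy's formula applied to (1).

Now take $A=-H\bar Q$, with $H$ bounded and commuting with $C$. Using $WQ=I+zQ$ and (1),
$$\mathcal D_{-H\bar Q}=\operatorname{tr}H(Q-\bar Q)-\beta(H)L+\mathrm{err},\qquad\beta(H)=\frac zN\operatorname{tr}HC\bar Q^2.\tag{7}$$
The equation $z=F(m)$ and its derivative give $\beta(I)=1+m/(zm')$ and $\beta(P)=(c-1)/z-m-m\beta(I)$. Therefore
$$\chi:=\frac{\beta(B)}{1-\beta(I)}=m+\gamma-\frac{zm'}m(\tilde m-m).$$
By Lemma 1, $\chi$ is bounded, including at the endpoints.

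Apply (7) with $H=B+\chi I$. The terms in $L$ cancel, leaving $G=\mathcal D_A+\mathrm{err}$ with $\|A\|\lesssim1$. Multiply by $\bar G$, use (6), and expand the trace in the basis $u_j$. This yields
$$s^2\,\mathbb E|G|^2\lesssim N^{-1/4}+\Theta(z).$$

Finally, let $\tilde\varphi$ be the almost analytic extension of $\varphi$ of order ten, cut off at height $\eta$, so that $|\bar\partial\tilde\varphi|\lesssim|s|^{10}/\eta^{11}$. The Helffer–Sjöstrand formula gives $G_\varphi=\pi^{-1}\int\bar\partial\tilde\varphi\,G$. The deterministic part $\operatorname{tr}B\bar Q$ does not contribute, because it is bounded and has no jump across $\mathcal S$. On $|s|<N^{-0.7}$, the bound $|G|\lesssim N/|s|$ contributes $O(N^{-0.9})$. Minkowski's inequality on the remaining region proves (5).

**Step 3: from averages to individual values.** Cut each interval of $\mathcal S$ into equal cells $J$ of length between $\eta$ and $2\eta$. Extend the end cells outward by $\eta$. Put $N_J=N\int_J\rho\gtrsim N\eta^{3/2}$. By rigidity, the cells contain all nonzero eigenvalues, and $J$ contains $\asymp N_J$ of them. Adjacent cells have comparable $N_J$.

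For each cell, choose a bump $0\le\varphi_J\le1$ supported in $J\cap\mathcal S$ and equal to one on its middle half. For each end cell, also choose a bump $0\le\varphi_J^+\le1$ equal to one on $J$ and vanishing on all other cells except its neighbor. Let $\sigma_J^2$ be the largest value of $\mathbb EG_\varphi^2$ among the bumps within two cells of $J$.

Note that $\langle G_\varphi\rangle=\sum_i\varphi(\lambda_i)e_i$. Suppose $\lambda_k\in J$, and let $J'$ be the next cell to the right. Since $g$ is monotone and $\gamma$ is Lipschitz,
$$-e_k\lesssim\eta+|\langle G_{\varphi_{J'}}\rangle|/N_J.$$
The cell to the left gives the corresponding upper bound on $e_k$.

At an end of $\mathcal S$, the third cell gives a one-sided bound of this kind on the first two. We combine it with the signed sum $\langle G_{\varphi_J^+}\rangle$, using $|e|=\pm e+2(\mp e)^+$. Altogether,
$$\begin{aligned}\mathbb E\max_{\lambda_k\in J}e_k^2&\lesssim\eta^2+\sigma_J^2/N_J^2&&\text{for interior cells},\\ \mathbb E\Big(\sum_{\lambda_k\in J}|e_k|\Big)^2&\lesssim N^2\eta^5+\sigma_J^2&&\text{for end cells}.\end{aligned}\tag{8}$$

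**Step 4: a first pass.** Take $\eta=N^{-0.45}$. The bound $\|QBu_j\|\lesssim1/s$ and (1) give $\Theta\lesssim\sqrt{\kappa+s}+N^{-1/4}$. Thus $\sigma_J\lesssim1$ for all cells, and $\sigma_J^2\lesssim N^{-0.225}$ for end cells. There are $O(N^{0.45})$ cells, each with $N_J\gtrsim N^{0.325}$. Summing (8) over the cells shows that
$$\delta:=N^{-0.1}+\max_k|e_k|+\sum_J\langle G_{\varphi_J}^2\rangle/N_J^2\qquad\text{satisfies}\qquad\mathbb E\delta\lesssim N^{-0.1}.$$

Consider pairs with $|\lambda_i-\lambda_j|\le2N^{-0.1}$, so that $|g_i-g_j|\lesssim\delta$. If $N|\lambda_i-\lambda_j|\ge1$, then (4) gives
$$\langle P_{ij}^2\rangle\lesssim\frac\delta{N|\lambda_i-\lambda_j|},\qquad\langle(P_{ii}-P_{jj})^2\rangle\lesssim\delta.$$
Average the second bound over $i$ with weights $\varphi_J(\lambda_i)$, where $J$ is the cell containing $\lambda_j$. Only $O_\prec(1)$ indices have $N|\lambda_i-\lambda_j|<1$, and their relative weight is less than $\delta$. The weighted average of the $P_{ii}$ is $\gamma(\lambda_j)+O(\eta+|G_{\varphi_J}|/N_J)$. Hence
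$$\langle(P_{jj}-\gamma(\lambda_j))^2\rangle\lesssim\delta\qquad\text{for every }j.$$
The second relation in (4) now gives $\langle P_{ij}^2\rangle\lesssim\delta$ also for $i\ne j$ with $N|\lambda_i-\lambda_j|<1$.

Let $|\lambda_j-z|\le N^{-0.1}$. Summing these bounds with the help of rigidity,
$$s^2\langle\|QBu_j\|^2\rangle\lesssim\sum_{i:\,|\lambda_i-z|\le N^{-0.1}}\langle|u_i^{\mathsf T}Bu_j|^2\rangle+s^2N^{0.2}\prec\delta.$$
The other indices $j$ contribute $O(sN^{0.2})$ to $\Theta$. Since $(s/N)\sum_j|\lambda_j-z|^{-2}\prec1$, we conclude that $\Theta\lesssim N^\varepsilon\,\mathbb E\sqrt\delta\lesssim N^{-1/21}$, for all $z$ occurring in (5).

**Step 5: a second pass.** Take $\eta=N^{-0.51}$. Now $\sigma_J^2\lesssim N^{-1/21}$ for all cells. Since $\kappa^{-1/2}$ is integrable, $\sum_JN_J^{-1}\lesssim(N\eta^2)^{-1}=N^{0.02}$. Thus (8) gives
$$\mathbb E\sum_ke_k^2\lesssim N\eta^2+N^{0.02-1/21}+N^2\eta^5\lesssim N^{-0.02}.\qquad∎$$

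### A.3 The conditional density of new samples

For $k\in\{2,3\}$, let $Y$ consist of the last $k$ columns of $Z$. Put $W_k=W-YY^{\mathsf T}/N$ and $V=d(W_k)^{-1/2}Y$. Let $\pi$ be the conditional density of $V$ given the other columns, with $C$ integrated out.

Fix a contour $\Gamma$ around $\mathcal S$ that excludes $0$ and lies in the neighborhood of Lemma 1. Put
$$a(z,\lambda)=-\frac{\gamma(z)\,d(\lambda)}{2\pi i\,(\lambda-z)}.$$

**Lemma 2.** *With probability $1-O(N^{-L})$, the nonzero eigenvalues of $W_k$ lie within any fixed distance of $\mathcal S$. Moreover,*
$$\nabla\log\pi(V)=-V-\oint_\Gamma a(z,W_k)\,V\Delta(z)\,{\rm d}z+\mathcal E,\tag{9}$$
*where $\Delta(z)$ is a symmetric $k\times k$ matrix with $\mathbb E\|\Delta(z)\|^4\lesssim N^{-2}$, and $\mathbb E\|\mathcal E\|_F^2\to0$. Consequently,*
$$\mathbb E\,\mathrm{KL}\big(\pi\,\|\,\mathcal N(0,I)\big)\lesssim1.\tag{10}$$

*Proof.* The matrix $M(z)=I-Y^{\mathsf T}QY/N$ is a $k\times k$ block of $-z(Z^{\mathsf T}Z/N-z)^{-1}$. The eigenvectors of $Z^{\mathsf T}Z$ are Haar distributed and independent of its eigenvalues. Put $\Delta=M+zmI$. By rigidity and concentration on the sphere, at any fixed distance from $\mathcal S$ we have $\mathbb E\|\Delta\|^4\lesssim N^{-2}$ and $\|\Delta\|\prec N^{-1/2}$, uniformly for bounded $z$. On the exceptional event we set the integral in (9) to zero.

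We have $\det(W_k-z)=\det(W-z)\det M(z)$. Also $|zm|\gtrsim1$, except near $0$ when $c>1$, where interlacing of the Gram matrices applies. This proves the claim on eigenvalues.

Differentiating under the Haar integral gives
$$\nabla\log\pi=-d(W_k)^{1/2}\,\mathbb E[P\mid Z]\,Y.$$
The columns of $Z$ are exchangeable, so Theorem 2 yields
$$\mathbb E\big\|(\mathbb E[P\mid Z]-\gamma(W))Y\big\|_F^2=k\,\mathbb E\sum_i\lambda_ie_i^2\to0.$$
Next, $QY=(W_k-z)^{-1}YM$, and hence
$$\gamma(W)Y=-\frac1{2\pi i}\oint_\Gamma\gamma(z)(W_k-z)^{-1}Y(-zmI+\Delta)\,{\rm d}z.$$
To obtain (9), it remains to check that
$$\frac1{2\pi i}\oint_\Gamma\frac{z\gamma(z)m(z)}{\lambda-z}\,{\rm d}z=\frac1{d(\lambda)}$$
for $\lambda$ inside $\Gamma$, and for $\lambda=0$ when $c>1$.

By Lemma 1, $z\gamma m=b-1/d$, where $b=(c-1)m-zm^2$. The function $b$ is holomorphic outside $\mathcal S$, including at $0$, and vanishes at infinity. For $\lambda$ inside $\Gamma$, only $-1/d$ contributes, and it gives $1/d(\lambda)$. For $\lambda=0$, only $b$ contributes, and it gives $b(0)=1/d(0)$.

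Finally, (9) and $\mathbb E\|V\|_F^4\lesssim N^2$ give $\mathbb E\|\nabla\log\pi+V\|_F^2\lesssim1$. The Gaussian logarithmic Sobolev inequality yields (10). ∎

### A.4 Accuracy of the shrinkage step

**Lemma 3.** *Let $A$ be positive semidefinite with $\operatorname{rank}(A-W)=O(1)$. Suppose that its nonzero eigenvalues (all its eigenvalues if $c<1$) lie within $o_P(1)$ of $\mathcal S$. Then $\|\hat d(A)-d(A)\|_F=o_P(1)$. Also, $\|\hat d(S^-)-d(S^-)\|_F=o_P(\sqrt N)$.*

*Proof.* Rigidity and interlacing give $|m_A-m|\prec(N\eta_0)^{-1}$ at heights $\eta_0$ and $2\eta_0$. For $\lambda\in\mathcal S$, Lemma 1 gives
$$|2m(\lambda+i\eta_0)-m(\lambda+2i\eta_0)-m(\lambda)|\lesssim\eta_0^2(\kappa+\eta_0)^{-3/2}.$$
The squared errors over the eigenvalues in $\mathcal S$ therefore sum to
$$O_\prec\big((N\eta_0^2)^{-1}+N\eta_0^{5/2}\big)=O_\prec(N^{-1/9}).$$

Outside $\mathcal S$, we compare with the nearest endpoint. There are $O_\prec(1)$ nonzero eigenvalues within distance $\eta_0$, each with squared error $O_\prec(\eta_0)$. There are $O(1)$ others, each with error $o_P(1)$. If $c>1$, then $N^{-1}\operatorname{tr}A^\dagger=m(0)+O_P(N^{-1+\varepsilon})$, so the kernel contributes $o_P(1)$.

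For $S^-$ the rank difference is $O(\ell)$. The same estimates hold up to powers of $\ell$, except for $O(\ell)$ eigenvalues, whose errors are bounded by clipping. When $c>1$, interlacing keeps the nonzero eigenvalues of $S^-$ away from zero. ∎

### A.5 Proof of Theorem 1

Fix $K$ and any sequence of admissible models and learners. Passing to subsequences, we may assume that $c$, $r$, $\rho$ and $d$ converge.

Both the learner and our construction are equivariant. So we may take $C$ Haar rotated and independent of $\mu$. After this reduction we use only that $f$ is measurable.

We also replace the law of $\mu$ by $\mathcal N(0,r^2I/p)$ conditioned on $r\le\|\mu\|\le r+1/n$. The conditioning event has probability $\gtrsim n^{-1/2}$. Under the radial coupling, the law of $X$ moves by $O(n^{-1/2})$ in total variation and $R$ moves by $O(1/n)$, so the replacement is harmless.

Put $\xi_n=\sqrt n(\bar x-\mu)$, and let $\xi_{n+1},\xi_{n+2}$ be two test noises. Given $C$, the vectors $\xi_1,\dots,\xi_N$ are i.i.d. and independent of $(\mu,\omega)$. With this choice, $W_3=S$ and $W_2=S(\mu)$. Define
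$$\mathcal F=\sigma(\xi_1,\dots,\xi_n,\mu,\omega),\qquad D=d(W_2),\qquad V=[v,v']=D^{-1/2}[\xi_{n+1},\xi_{n+2}].$$
The function $f_\mu(v)=f(\mu+D^{1/2}v)$ is $\mathcal F$-measurable, and $R=\mathbb E[f_\mu(v)\mid\mathcal F,C]$. The law of $V$ given $\mathcal F$ is the density $\pi$ of Lemma 2 with $k=2$.

**Step 1: invariance inside the bands.** Let $\mathbb G=\prod_bSO(p_b)$ act on the ranges of the $E_b$, and put $\bar\pi(V)=\int_{\mathbb G}\pi(UV)\,{\rm d}U$. We show that
$$\mathbb E\|\pi-\bar\pi\|_{L^1}\lesssim K^{-1/2}+o(1).\tag{11}$$

Choose an eigenvalue $t_b$ of $S$ in each band. The widths of the nonzero bands have bounded sum, and each such band has $O(N/K)$ elements. Hence $\|W_2-\sum_bt_bE_b\|_F^2\lesssim N/K$ for large $N$. The function $a(z,\cdot)$ is Lipschitz on the spectra involved, and $V$ is Gaussian with bounded covariance given $(\mathcal F,C)$. So (9) and the Cauchy–Schwarz inequality give
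$$\nabla\log\pi=-\sum_bE_bVM_b+\mathcal R,\qquad\mathbb E\|\mathcal R\|_F^2\lesssim K^{-1}+o(1),$$
where the $M_b$ are symmetric $2\times2$ matrices.

The gradient of $U\mapsto\log\pi(UV)$ at the identity, along the $b$-th factor, is the antisymmetric part of $E_b(\nabla\log\pi)V^{\mathsf T}E_b$. The term with $M_b$ is symmetric and drops out. This gradient therefore has norm at most $\|E_b\mathcal R\|_F\|E_bV\|_F$.

The Poincaré constant of $SO(p_b)$ is $O(1/p_b)$. Apply the tensorized inequality to $\sqrt\psi$, where $\psi$ is a probability density on $\mathbb G$. This gives
$$\|\psi-1\|_{L^1}^2\lesssim\sum_b p_b^{-1}\int\|\nabla_b\log\psi\|^2\,\psi.$$
Take $\psi(U)=\pi(UV)/\bar\pi(V)$, and integrate against $\bar\pi$ over the event $\{\|E_bV\|_F^2\le A_0p_b\text{ for all }b\}$. This event is $\mathbb G$-invariant, and its probability tends to one for a constant $A_0$ independent of $K$. This proves (11).

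**Step 2: only the band energies matter.** Let $\bar f_\mu$ be the average of $f_\mu$ over $\mathbb G$. It is a function of
$$T(v)=N^{-1/2}\big(\|E_bv\|^2-p_b\big)_b.$$
Put $f^\circ=f_\mu-\bar f_\mu$ and $\bar R=\mathbb E[\bar f_\mu(v)\mid\mathcal F,C]$. Since $v$ and $v'$ are i.i.d. given $(\mathcal F,C)$, (11) gives
$$\mathbb E(R-\bar R)^2=\mathbb E[f^\circ(v)f^\circ(v')]=\mathbb E\int_{\mathbb G}f^\circ(Uv)f^\circ(Uv')\,{\rm d}U+O(K^{-1/2})+o(1).$$

Consider a uniform pair of unit vectors in $\mathbb R^k$ with inner product $\theta$. Conditional expectation of one given the other acts on spherical harmonics of degree $j$ by a normalized Gegenbauer polynomial. Its value is $\mathbb E(\theta+i\sqrt{1-\theta^2}\,w)^j$, where $w$ is a coordinate of a uniform unit vector in $\mathbb R^{k-1}$. For $j\ge1$ its modulus is at most $|\theta|+(k-1)^{-1/2}$.

The function $f^\circ$ has mean zero on each product of spheres. So the integral over $\mathbb G$ is at most $\max_b\big(|\theta_b|+(p_b-1)^{-1/2}\big)$, where $\theta_b$ is the cosine between $E_bv$ and $E_bv'$. These vectors are conditionally independent, well-conditioned Gaussians of diverging dimension, so $\theta_b=o_P(1)$. Hence
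$$\mathbb E|R-\bar R|\lesssim K^{-1/4}+o(1).\tag{12}$$

**Step 3: the law of the band energies.** Put $A_b=D^{-1/2}E_bD^{-1/2}$ and $A_b^-=E_b^-\hat d(S^-)^{-1}$. Given $(\mathcal F,C)$, the vector $T(v)$ has means $N^{-1/2}\operatorname{tr}A_b(C-D)$ and covariance
$$\Sigma_{bb'}=2N^{-1}\operatorname{tr}(A_bCA_{b'}C).$$
The eigenvalues of $\Sigma$ are bounded above and below, by constants depending on $K$.

Fix $\varepsilon>0$. Rigidity, interlacing and Lemma 3 provide a fixed real function $\psi$ such that, with probability tending to one,
$$\|A_b-\psi(W_2)\|_F+\|A_b^--\psi(W_2)\|_F\le\varepsilon\sqrt N.\tag{13}$$
Indeed, it suffices to approximate $1/d$ times the indicator of the limiting band, in $L^2$ of the limiting spectral measure. We may take $\psi$ to be a finite linear combination of functions $(\lambda-z)^{-1}$ with $z$ nonreal.

*Mean.* Fix a nonreal $z$. The Gaussian Poincaré inequality gives $\operatorname{Var}\operatorname{tr}CQ=O(1)$. The identity $\mathbb E\mathcal D_I=0$ and rigidity give $\mathbb E\operatorname{tr}CQ=\operatorname{tr}C\bar Q+o(\sqrt N)$. By (2) and rigidity, $\operatorname{tr}d(W)Q=\operatorname{tr}C\bar Q+o_P(\sqrt N)$. Passing from $W$ to $W_2$ changes these traces by $O(1)$. Therefore $\operatorname{tr}\psi(W_2)(C-D)=o_P(\sqrt N)$.

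For the remainder, let $H=D^{1/2}(A_b-\psi(W_2))D^{1/2}$, which is $\mathcal F$-measurable. Under the standard Gaussian law, $|v^{\mathsf T}Hv-\operatorname{tr}H|/(4\|H\|_F)$ has a bounded exponential moment. Jensen's inequality, the entropy inequality and (10) give
$$\mathbb E\frac{|\operatorname{tr}(A_b-\psi(W_2))(C-D)|}{\|H\|_F}\le\mathbb E\frac{|v^{\mathsf T}Hv-\operatorname{tr}H|}{\|H\|_F}\lesssim1.$$
Since $\varepsilon$ in (13) is arbitrary, the conditional mean of $T(v)$ is $o_P(1)$.

*Covariance.* Given $(S^-,C)$, the $\ell$ vectors defining $\hat\Sigma$ are i.i.d. with bounded fourth central moments. Their covariance is $2N^{-1}\operatorname{tr}(A_b^-CA_{b'}^-C)$. By (13), $\hat\Sigma-\Sigma=o_P(1)$.

*Local limit.* For a vector $t$, the centered variable $t\cdot T(v)$ is conditionally of the form $\sum_j\alpha_j(w_j^2-1)$, with i.i.d. standard normal $w_j$. All the $|\alpha_j|$ are $\lesssim\|t\|_\infty/\sqrt N$, and at least $\min_bp_b$ of them are $\gtrsim\|t\|_\infty/\sqrt N$. The characteristic function thus approaches $e^{-t^{\mathsf T}\Sigma t/2}$ pointwise. It is dominated by $(1+c_K\|t\|^2/N)^{-c_KN}$ for some $c_K>0$.

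Fourier inversion and Scheffé's lemma show that the conditional law of $T(v)$ is $o_P(1)$ from $\mathcal N(0,\hat\Sigma)$ in total variation. Consequently,
$$\bar R=\Phi(\mu)+o_P(1),\qquad\Phi(\nu):=\mathbb E_u\,f\big(\nu+d(S(\nu))^{1/2}u\big).\tag{14}$$
The function $\Phi$ depends on the randomness only through $(X,\omega)$.

**Step 4: continuity of $\Phi$.** We claim that if $\|a\|+\|A\|_F\to0$, then the laws of $u$ and $a+(I+A)u$ are $o(1)$ apart in total variation. This holds uniformly for $\hat\Sigma$ in compact sets of positive definite matrices, and by compactness we may assume that $\hat\Sigma$ converges.

A standard Gaussian vector $w$ is also $\mathbb G$-invariant, and $T(w)$ obeys the local limit above. So, up to an arbitrarily small error in total variation, $u$ has density $h(T(w))$ with respect to the law of $w$, where $h$ is a fixed bounded Lipschitz function. The affine map changes the law of $w$ by $o(1)$ in total variation, and it changes $T(w)$ by $o_P(1)$. This proves the claim.

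Now $S(\nu)=S+(n/N)(\bar x-\nu)(\bar x-\nu)^{\mathsf T}$, and $\sqrt d$ is Lipschitz. So for bounded $\bar x,\nu,\nu'$,
$$\|\nu-\nu'\|\to0\quad\Longrightarrow\quad\Phi(\nu)-\Phi(\nu')\to0,\tag{15}$$
uniformly in $f$.

**Step 5: the mean.** Put $\alpha=nr^2/p$, and condition on $\xi_1,\dots,\xi_{n-1}$. By (10) with $k=3$, the law of $(\mu,\xi_n)$ has expected relative entropy $O(\log n)$ with respect to
$$\mathcal N(0,\alpha I/n)\otimes\mathcal N(0,d(S)).$$
Under this Gaussian law, the conditional law of $\mu$ given $\bar x=\mu+\xi_n/\sqrt n$ is (3) with $(\alpha,d)$ in place of $(\hat\alpha,\hat d)$. Call it $\mathcal N_X$; its covariance has norm $O(1/n)$.

The chain rule for relative entropy and Talagrand's transport inequality give, for the quadratic Wasserstein distance,
$$\mathbb E\,\mathcal W_2^2\big(\mathrm{law}(\mu\mid X),\,\mathcal N_X\big)\lesssim\frac{\log n}n.$$
Moreover $\hat\alpha-\alpha=o_P(1)$, and $\|\hat d(S)-d(S)\|=o_P(1)$ by Lemma 3. Hence the law (3) is $o_P(1)$ from $\mathcal N_X$ in $\mathcal W_2$. Given $(X,\omega)$, we can therefore couple $\mu$ and $\nu$ so that $\|\mu-\nu\|=o_P(1)$. Three consequences finish the proof.

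First, $\Phi(\mu)-\Phi(\nu)=o_P(1)$ by (15).

Second, $\Phi(\nu)-\mathbb E_\nu\Phi(\nu)=o_P(1)$. Indeed, by Gaussian concentration, any two sets of probability at least $\varepsilon$ under (3) lie within $O_\varepsilon(n^{-1/2})$ of each other. By (15), the values of $\Phi$ on two such sets cannot be separated by a fixed gap.

Third, $\|S(\nu)-W_2\|=o_P(1)$ and $\operatorname{rank}S(\nu)\le n$, so Lemma 3 applies to $S(\nu)$. With the claim of Step 4, this gives $\mathbb E_\nu\Phi(\nu)-\hat R_K=o_P(1)$.

Combining these with (14) gives $\bar R-\hat R_K=o_P(1)$. All these quantities lie in $[0,1]$, so the convergence also holds in mean. Together with (12), this proves Theorem 1. ∎
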